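\documentclass[aps,12pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\1}{{\openone}}
\newcommand{\mc}{\mathcal}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\dm}{\diamond}
\newcommand{\Esc}{E_{\rm sc}}
\newcommand{\PP}{\mathfrak{P}}

\begin{document}

\title{Conditional Entropies Determine the Trace-Distance Strong Converse Exponent of Optimal Quantum Privacy Amplification \\ Only up to a Factor of Two}
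\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Yao expressed the strong converse exponent of quantum privacy amplification under the fidelity through the sandwiched R\'enyi divergence, and asked which R\'enyi divergence does the same under the trace distance. We show that there is none, when the hash function is optimized for the source as in their work. We construct pairs of i.i.d.\ sources that have the same conditional entropies for every divergence obeying data processing, while the ratio of their exponents tends to $2$, the largest possible value. This holds both when the adversary's ideal state is optimized and when it is her marginal. For both criteria and every finite-dimensional source, we then find the best lower bound that scales extensively and cannot distinguish entropically equivalent sources. It is given by the sandwiched R\'enyi divergence, of order $1/2$ to $1$ for the first criterion and of order $0$ to $1$ for the second. For the second criterion we also obtain the exact exponent of a class of pure-state sources, which includes every pair of equiprobable pure states.
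\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Quantum R\'enyi divergences are usually singled out by the exponents that they describe. Petz's divergence~\cite{Petz} and the sandwiched divergence~\cite{MDSFT,WWY} have each been found in the exact exponents of many tasks. When an exponent is unknown, it has therefore become natural to ask which divergence will appear in the answer.

Privacy amplification is a basic example. A hash function is applied to $n$ copies of a classical variable $X$, about which an adversary holds quantum information $E$, with the aim of producing $nr$ uniform and secret bits. If $r>H(X|E)_\rho$, the distance from the ideal state tends to $1$ exponentially fast. The strong converse exponent is the smallest rate of this convergence that any choice of hash functions permits. Li and Yao~\cite{LiYao} proved that under the purified distance, with the adversary's ideal state optimized, it equals
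\begin{equation}\label{eq:Uup}
U^\up(\rho,r):=\sup_{\frac12\le\alpha<1}\frac{1-\alpha}{\alpha}\big\{r-H^{*\up}_\alpha(X|E)_\rho\big\},
\end{equation}
where $H^{*\up}_\alpha$ is the optimized sandwiched conditional entropy. They left open the exponent under the trace distance, and asked in particular which R\'enyi divergence describes it~\cite[Section VII]{LiYao}.

There are two versions of this question. We write $\Esc^\up$ for the trace-distance exponent when the adversary's ideal state is optimized, and $\Esc^\dn$ when it is her actual marginal. The Fuchs--van de Graaf inequalities turn Eq.~\eqref{eq:Uup} into $\frac12U^\up\le\Esc^\up\le U^\up$. Likewise it is known~\cite{SalzmannDatta,RegulaCheng,CGLQ} that $\frac12U^\dn\le\Esc^\dn\le U^\dn$, where
\begin{equation}\label{eq:Udn}
U^\dn(\rho,r):=\sup_{0<\alpha<1}(1-\alpha)\big\{r-H^{\dn}_\alpha(X|E)_\rho\big\}
\end{equation}
is built from Petz's divergence. Since $U^\dn$ is the exact exponent of two-universal hashing, it is the obvious candidate for $\Esc^\dn$.

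In this paper we show that conditional entropies cannot remove these factors of two, whatever divergence they are built from. All systems are finite-dimensional. Our results are the following.

\begin{itemize}
\item Equivalent sources with different exponents (Section~\ref{sec:res-sep}). For each $\dm\in\{\up,\dn\}$ and each $d\ge5$, we give two sources $\rho$ and $\rho'$ with $|X|=2d$ and $|E|=d$. Every divergence obeying data processing assigns them the same conditional entropies, optimized or not, on any number of copies. Nevertheless, at the rate $r=\log d$,
\begin{equation}
\Esc^\dm(\rho,r)=U^\dm(\rho,r)\ge\log d-2,\qquad \Esc^\dm(\rho',r)\le\tfrac12U^\dm(\rho,r)+1
\end{equation}
(Theorem~\ref{thm:sep}).

\item The best entropic converses (Section~\ref{sec:res-conv}). The exponents are bounded below by
\begin{align}
L^\up(\rho,r)&:=\sup_{\frac12\le\alpha<1}(1-\alpha)\big\{r-H^{*\up}_\alpha(X|E)_\rho\big\},\label{eq:Lup}\\
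L^\dn(\rho,r)&:=\sup_{0<\alpha<1}(1-\alpha)\big\{r-H^{*\dn}_\alpha(X|E)_\rho\big\}.\label{eq:Ldn}
\end{align}
Take $m$ copies of an arbitrary source, together with a classical source of conditional entropy $O(\log m)$. We show that some source equivalent to this one attains the bound up to $O(\log m)$ (Theorem~\ref{thm:conv}). For $\Esc^\dn$, equivalence here means unitary equivalence of the pairs $(\rho_{XE},\1_X\ox\rho_E)$. Hence $L^\up$ and $L^\dn$ are the largest lower bounds that respect equivalence and scale extensively (Corollary~\ref{cor:best}).

\item An exactly solvable class (Section~\ref{sec:res-exact}). For uniformly distributed pure states whose inner products have a tree structure, we prove that $\Esc^\dn=U^\dn$ at all rates. We also prove that $\Esc^\up=U^\up$ at the rates where Eq.~\eqref{eq:Uup} needs only the orders $\alpha\ge\frac23$ (Theorem~\ref{thm:exact}). Any two equiprobable pure states form such a source.
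\end{itemize}

The first result answers the question of~\cite{LiYao} for privacy amplification in the negative. It also shows that the factor-two estimate which follows from their theorem is the best constant-factor estimate that conditional entropies can give.

The constructions rest on one observation. Rotating each of the adversary's states by its own unitary does not change the entropies, provided that the unitaries commute with the relevant reference states. It does change the sums of these states, which are what a hash function produces. We choose the rotations so that deleting a small part of $X$ has the effect of pinching $E$. In the opposite direction, we need a converse that holds for every hash function. We obtain it by writing the Gram matrix of the adversary's states as a mixture of pinchings of one of its own powers, and then using operator convexity.

\emph{Prior works.}
Shen, Gao and Cheng~\cite{SGC} proved that the exponent of strongly two-universal hashing is at least $U^\dn$. Regula and Cheng~\cite{RegulaCheng}, and Cheng, Gao, Li and Qiu~\cite{CGLQ}, showed that $U^\dn$ is the exact exponent of two-universal hashing. These results concern an average over the hash family. For arbitrary hash functions, Salzmann and Datta~\cite[Theorem 3]{SalzmannDatta} proved the lower bound $\frac12U^\dn$, and in their Remark~5 they conjectured an inequality that would remove the factor $\frac12$. Theorem~\ref{thm:sep} shows that this factor cannot be increased at all. The bound $\Esc^\dn\ge L^\dn$ is due to Regula and Tomamichel~\cite[Proposition 26]{RegulaTomamichel}, and $\Esc^\up\ge L^\up$ follows from the same argument. What we add is the optimality of these bounds. It was already known that one-shot converses for arbitrary hash functions can be weaker with quantum than with classical side information~\cite{Renes,RegulaTomamichel}. Berta and Yao~\cite{BertaYao} found that some trace-distance exponents take different forms for classical and for pure states, which does not by itself exclude a common formula. Exact exponents for other criteria, based on the fidelity or on R\'enyi divergences, are given in~\cite{RubboliTomamichel,LQZ}. Our use of blocking and pinching follows~\cite{Hayashi,MosonyiOgawa,LiYao}, and Lemma~\ref{lem:hash} is a simple variant of the second-moment arguments of~\cite{RegulaCheng,CGLQ}.

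\section{Preliminaries}
\subsection{Basic notation}
Logarithms are to base $2$, and $\mc S(E)$ is the set of states of $E$. Powers of a positive semidefinite operator are taken on its support. A \emph{source} is a classical-quantum state
\begin{equation}
\rho_{XE}=\sum_{x\in\mc X}\proj x\ox\rho_x ,
\end{equation}
where the probability of $x$ is absorbed into $\rho_x\ge0$. We often write just $\rho$. For a function $f:\mc X\to\mc Z$ we put $\rho^f_z:=\sum_{x\in f^{-1}(z)}\rho_x$.

Let $\sigma\ge0$ have spectral projections $\Pi_1,\dots,\Pi_v$, and put $S_\sigma:=\sum_le^{2\pi\mathrm il/v}\Pi_l$. The pinching map of $\sigma$ is an average of $v$ unitary conjugations,
\begin{equation}\label{eq:pinch}
\mc E_\sigma(A):=\sum_{l=1}^v\Pi_lA\Pi_l=\frac1v\sum_{k=0}^{v-1}S_\sigma^kAS_\sigma^{-k}.
\end{equation}
In particular $A\le v\,\mc E_\sigma(A)$ for $A\ge0$~\cite{Hayashi}. We also use the universal symmetric state.

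\begin{lemma}[{\cite[Lemma 1]{HayashiTomamichel}}]\label{lem:univ}
For every $m$ there is a permutation-invariant state $\sigma^u\in\mc S(E^m)$, with at most $(m+1)^{|E|}$ distinct eigenvalues, such that every permutation-invariant $\omega\in\mc S(E^m)$ commutes with $\sigma^u$ and satisfies $\omega\le g_m\sigma^u$, where $g_m:=(m+1)^{|E|^2}$.
\end{lemma}

\subsection{Quantum R\'enyi divergences and entropies}
For $A,B\ge0$ and $\alpha\in(0,1)$, the Petz and the sandwiched R\'enyi divergences are $\frac1{\alpha-1}$ times the logarithms of
\begin{equation}
Q_\alpha(A\|B):=\tr A^\alpha B^{1-\alpha},\qquad
Q^*_\alpha(A\|B):=\tr\big(B^{\frac{1-\alpha}{2\alpha}}AB^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .
\end{equation}
The conditional entropies that appear in Eqs.~\eqref{eq:Uup}--\eqref{eq:Ldn} are
\begin{align}
H^\dn_\alpha(X|E)_\rho&:=\tfrac1{1-\alpha}\log Q_\alpha(\rho_{XE}\|\1_X\ox\rho_E),\\
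H^{*\dn}_\alpha(X|E)_\rho&:=\tfrac1{1-\alpha}\log Q^*_\alpha(\rho_{XE}\|\1_X\ox\rho_E),\\
H^{*\up}_\alpha(X|E)_\rho&:=\tfrac1{1-\alpha}\log\max_{\sigma\in\mc S(E)}Q^*_\alpha(\rho_{XE}\|\1_X\ox\sigma).
\end{align}
The first two are additive on tensor products. So is the third when $\alpha\ge\frac12$~\cite{Tomamichel}.

By a \emph{divergence} we mean any function $\mathbb D(\rho\|\sigma)$ of a state and a positive semidefinite operator that does not increase when a channel is applied to both arguments. Every divergence is invariant under unitaries. The sandwiched R\'enyi divergences of order $\alpha\ge\frac12$ are examples~\cite{Tomamichel}.

\subsection{The overlap}
For $A,B\ge0$ we define
\begin{equation}
O(A,B):=\tfrac12\big(\tr A+\tr B-\|A-B\|_1\big)=\min_{0\le T\le\1}\big\{\tr A(\1-T)+\tr BT\big\}.
\end{equation}
For two states this is one minus the trace distance. We collect the standard facts that we need.

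\begin{proposition}\label{prop:facts}
Let $A,A',B,B'\ge0$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] $O$ is nonnegative, nondecreasing in each argument, and additive on direct sums. In particular, if $A$ and $B$ have a common eigenvector with eigenvalues $a$ and $b$, then $O(A,B)\ge\min\{a,b\}$.
\item[(ii)] For states, $O(A,B)\ge\frac12F^2(A,B)$, where $F(A,B)=\|\sqrt A\sqrt B\|_1$~\cite{FvdG}.
\item[(iii)] $O(A,B)\le Q_\alpha(A\|B)$~\cite{Audenaert}.
\item[(iv)] The Araki--Lieb--Thirring inequality~\cite{Araki}: $\tr(BAB)^\beta\le\tr B^\beta A^\beta B^\beta$ for $\beta\ge1$. It implies $Q_\alpha(A\|B)\le Q^*_\alpha(A\|B)$.
\item[(v)] $Q^*_\alpha(A\|B)\le Q^*_\alpha(A+A'\|B)\le Q^*_\alpha(A\|B)+Q^*_\alpha(A'\|B)$, by the monotonicity and subadditivity of $Y\mapsto\tr Y^\alpha$~\cite{Bhatia}.
\item[(vi)] If $\alpha\ge\frac12$ and $B\le B'$, then $Q^*_\alpha(A\|B)\le Q^*_\alpha(A\|B')$~\cite{MDSFT}.
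\end{enumerate}
\end{proposition}

\section{Problems and Main Results}
\subsection{Privacy amplification under the trace distance}
We measure the performance of a hash function $f:\mc X\to\mc Z$ by one minus the trace distance between its output and an ideal state $\frac{\1_Z}{|\mc Z|}\ox\omega_E$. The two choices of $\omega_E$ give
\begin{equation}
\PP^\up(\rho,f):=\max_{\omega\in\mc S(E)}\sum_{z\in\mc Z}O\Big(\rho^f_z,\frac{\omega}{|\mc Z|}\Big),\qquad
\PP^\dn(\rho,f):=\sum_{z\in\mc Z}O\Big(\rho^f_z,\frac{\rho_E}{|\mc Z|}\Big).
\end{equation}
For $\dm\in\{\up,\dn\}$ and $r\ge0$, the strong converse exponent is
\begin{equation}
\Esc^\dm(\rho,r):=\inf\Big\{\limsup_{n\to\infty}\frac{-1}n\log\PP^\dm(\rho^{\ox n},f_n)\ \Big|\ \liminf_{n\to\infty}\frac1n\log|\mc Z_n|\ge r\Big\}.
\end{equation}
As in~\cite{LiYao}, the infimum runs over all sequences of functions $f_n:\mc X^n\to\mc Z_n$. The following proposition summarizes what follows from~\cite{LiYao,SalzmannDatta,RegulaTomamichel,RegulaCheng,CGLQ}. Its short derivation is in the Appendix.

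\begin{proposition}\label{prop:known}
For every source $\rho$, every $r\ge0$ and $\dm\in\{\up,\dn\}$,
\begin{equation}
\tfrac12U^\dm(\rho,r)\le L^\dm(\rho,r)\le\Esc^\dm(\rho,r)\le U^\dm(\rho,r).
\end{equation}
\end{proposition}

\subsection{Equivalent sources with different exponents}\label{sec:res-sep}
\begin{definition}\label{def:equiv}
Two sources $\rho$ and $\rho'$ on the same systems are \emph{weakly equivalent} if one unitary on $XE$ maps $\rho_{XE}$ to $\rho'_{XE}$ and $\1_X\ox\rho_E$ to $\1_X\ox\rho'_E$. They are \emph{equivalent} if, in addition,
\begin{equation}\label{eq:equiv}
\inf_{\sigma\in\mc S(E^n)}\mathbb D\big(\rho_{XE}^{\ox n}\big\|\1_{X^n}\ox\sigma\big)
=\inf_{\sigma\in\mc S(E^n)}\mathbb D\big((\rho'_{XE})^{\ox n}\big\|\1_{X^n}\ox\sigma\big)
\end{equation}
for every divergence $\mathbb D$ and every $n$.
\end{definition}

Weakly equivalent sources share all non-optimized conditional entropies, and hence $U^\dn$ and $L^\dn$. Equivalent sources also share the optimized conditional entropies of all divergences, as well as their regularizations, and hence $U^\up$ and $L^\up$. By Proposition~\ref{prop:known}, the exponents of equivalent sources differ by at most a factor of two. Our first result is that this factor cannot be reduced.

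\begin{theorem}\label{thm:sep}
Let $\dm\in\{\up,\dn\}$, let $d\ge5$ be an integer, and put $r=\log d$. There are equivalent sources $\rho$ and $\rho'$, each consisting of $2d$ equiprobable pure states in dimension $d$, such that
\begin{equation}
\Esc^\dm(\rho,r)=U^\dm(\rho,r)\ge\log d-2
\qquad\text{and}\qquad
\Esc^\dm(\rho',r)\le\tfrac12U^\dm(\rho,r)+1 .
\end{equation}
In particular, $\Esc^\dm(\rho,r)/\Esc^\dm(\rho',r)\to2$ as $d\to\infty$.
\end{theorem}

Thus no expression that depends on the source only through its conditional entropies equals $\Esc^\up$ or $\Esc^\dn$ for all sources. The hash function that we use for $\rho'$ just deletes one bit of each symbol. For $\dm={\dn}$ and large $d$, its exponent is about half that of two-universal hashing.

\subsection{The best entropic converses}\label{sec:res-conv}
Theorem~\ref{thm:sep} concerns special sources. The next result applies to all of them. Let $\kappa_{v,d}$ be the classical source in which $X=(k,j)$ is uniform, $k$ takes $v$ values, $j$ takes $d$ values, and the adversary holds $j$ written in an orthonormal basis. Its entropies $H_\alpha^\dn$, $H_\alpha^{*\dn}$ and $H_\alpha^{*\up}$ all equal $\log v$. By additivity,
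\begin{equation}\label{eq:ext}
L^\dm\big(\rho^{\ox m}\ox\kappa_{v,d},\,mr+\log v\big)=mL^\dm(\rho,r).
\end{equation}

\begin{theorem}\label{thm:conv}
Let $\rho_{XE}$ be a source, $r\ge0$, $m\ge1$ and $\dm\in\{\up,\dn\}$. There are integers $v\le2(m+1)^{|E|}$ and $d\ge1$, and a source $\tau$, such that
\begin{equation}\label{eq:conv}
mL^\dm(\rho,r)\le\Esc^\dm(\tau,mr+\log v)\le mL^\dm(\rho,r)+6|E|^2\log(m+1).
\end{equation}
Here $\tau$ is equivalent to $\rho^{\ox m}\ox\kappa_{v,d}$ if $\dm={\up}$, and weakly equivalent to it if $\dm={\dn}$.
\end{theorem}

We call a function $B(\rho,r)$ \emph{extensive} if $B(\rho^{\ox m}\ox\kappa_{v,d},mr+\log v)\ge mB(\rho,r)$ for all values of the arguments. This includes every expression $\sup_\theta c_\theta\{r-H_\theta(X|E)_\rho\}$ in which the entropies $H_\theta$ are additive and take the value $\log v$ on $\kappa_{v,d}$.

\begin{corollary}\label{cor:best}
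Let $B$ be an extensive function with $B\le\Esc^\dm$ for all sources and rates. Suppose that $B$ agrees on equivalent sources if $\dm={\up}$, and on weakly equivalent sources if $\dm={\dn}$. Then $B\le L^\dm$.
\end{corollary}

Indeed, Theorem~\ref{thm:conv} gives $mB(\rho,r)\le B(\tau,mr+\log v)\le mL^\dm(\rho,r)+O(\log m)$, and we let $m\to\infty$. The function $L^\dm$ itself satisfies the hypotheses, so it is the largest such bound. Note that $L^\up$ involves the same orders as the formula of Li and Yao, and differs from it only by the factor $\frac1\alpha$. In $L^\dn$ the orders below $\frac12$ are needed at high rates, because $L^\dn(\rho,r)/r\to1$ as $r\to\infty$.

\subsection{An exactly solvable class}\label{sec:res-exact}
The \emph{matrix of a partition} of $\mc X$ has $(x,x')$ entry $1$ if $x$ and $x'$ lie in the same class, and $0$ otherwise.

\begin{definition}
A source is \emph{hierarchical} if $\rho_x=\frac1{|\mc X|}\proj{\psi_x}$ for unit vectors whose Gram matrix $G=(\langle\psi_x|\psi_{x'}\rangle)_{x,x'}$ has the form
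\begin{equation}\label{eq:hier}
G=\sum_{l=1}^sw_lK_l,\qquad w_l>0 .
\end{equation}
Here $K_l$ is the matrix of a partition of $\mc X$ into classes of equal size, and each partition refines the preceding one.
\end{definition}

For example, two equiprobable pure states can be given a nonnegative inner product $c$. Their Gram matrix is $c$ times the all-ones matrix plus $(1-c)\1$, so this source is hierarchical.

\begin{theorem}\label{thm:exact}
Let $\rho$ be a hierarchical source, or a tensor product of such sources, and let $r\ge0$.
\begin{enumerate}
\item[(i)] $\Esc^\dn(\rho,r)=U^\dn(\rho,r)$.
\item[(ii)] $\Esc^\up(\rho,r)\ge\sup_{\frac23\le\alpha<1}\frac{1-\alpha}\alpha\{r-H^{*\up}_\alpha(X|E)_\rho\}$. Hence $\Esc^\up(\rho,r)=U^\up(\rho,r)$ whenever the supremum in Eq.~\eqref{eq:Uup} is unchanged by the restriction to $\alpha\ge\frac23$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:exact} first, since Theorem~\ref{thm:sep} uses it.

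\section{Proof of the Exact Exponent for Hierarchical Sources}
In this section $\rho$ is a tensor product of hierarchical sources, $G$ is its Gram matrix, and $N=|\mc X|$. The first subsection proves a trace inequality for $G$, and the second applies it to hash functions.

\subsection{A trace inequality for the Gram matrix}
A \emph{partition pinching} is the map on $N\times N$ matrices that keeps the entries $(x,x')$ with $x$ and $x'$ in the same class of a given partition, and sets the others to zero. The composition of two partition pinchings is the pinching of the common refinement. Tensor products of partition pinchings are again partition pinchings.

\begin{lemma}\label{lem:mix}
Let $\beta>1$ and $Y:=NG^\beta/\tr G^\beta$. Then $Y$ has unit diagonal, and
\begin{equation}
G=\sum_lq_l\,\mc E_l(Y)
\end{equation}
for some probability distribution $q$ and some partition pinchings $\mc E_l$.
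\end{lemma}

\begin{proof}
Both claims pass to tensor products, so we assume that $G$ has the form of Eq.~\eqref{eq:hier}. Let $c_l$ be the class size of the $l$th partition. The matrices $K_l/c_l$ form an increasing chain of orthogonal projections. Put $\lambda_l:=\sum_{i\ge l}w_ic_i$ and $\lambda_{s+1}:=0$. Then $G=\sum_l(\lambda_l-\lambda_{l+1})K_l/c_l$, and the spectral theorem gives
\begin{equation}
G^\beta=\sum_{l=1}^s\big(\lambda_l^\beta-\lambda_{l+1}^\beta\big)\frac{K_l}{c_l}=\sum_{l=1}^s\mu_lw_lK_l,
\qquad\mu_l:=\frac{\lambda_l^\beta-\lambda_{l+1}^\beta}{\lambda_l-\lambda_{l+1}} .
\end{equation}
The $\mu_l$ are positive. They are nonincreasing in $l$, because $t\mapsto t^\beta$ is convex and the $\lambda_l$ decrease. Put
\begin{equation}
W_l:=\sum_{i\le l}w_i,\qquad W'_l:=\sum_{i\le l}\mu_iw_i,\qquad u_l:=W'_s\,\frac{W_l}{W'_l}.
\end{equation}
Every diagonal entry of $G^\beta$ equals $W'_s$, so $Y=G^\beta/W'_s$ has unit diagonal. The ratio $W'_l/W_l$ is a weighted average of $\mu_1,\dots,\mu_l$, and is therefore nonincreasing in $l$. Also $W_s=1$, since $G$ has unit diagonal. Hence $0<u_1\le\dots\le u_s=1$, and with $u_0:=0$ the numbers $q_l:=u_l-u_{l-1}$ form a probability distribution.

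Let $\mc E_l$ be the pinching of the $l$th partition. Given $x$ and $x'$, let $l$ be the largest index at which they share a class. The $(x,x')$ entry of $\sum_iq_i\mc E_i(Y)$ is $u_lW'_l/W'_s=W_l$, which is the $(x,x')$ entry of $G$. If there is no such index, both entries vanish.
\end{proof}

\begin{proposition}\label{prop:gram}
For every partition pinching $\mc E$ and every $\gamma\in(0,1]$,
\begin{equation}\label{eq:gram}
\tr\big[G^{1+\gamma}\,\mc E(G)^{-\gamma}\big]\le\tr G^{1+\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:mix} with $\beta=1+\gamma$, and put $Y_l:=\mc E(\mc E_l(Y))$. Then $\mc E(G)=\sum_lq_lY_l$ and $\tr Y_l=N$. For $\eta>0$ we have
\begin{align}
\tr\big[Y(\mc E(G)+\eta\1)^{-\gamma}\big]
&\le\sum_lq_l\tr\big[Y(Y_l+\eta\1)^{-\gamma}\big]\nonumber\\
&=\sum_lq_l\tr\big[Y_l(Y_l+\eta\1)^{-\gamma}\big]\nonumber\\
&\le\sum_lq_l\tr\big[(1-\gamma)Y_l+\gamma\1\big]=N .
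\end{align}
The first line is the operator convexity of $t\mapsto t^{-\gamma}$~\cite{Bhatia}. The second holds because $Y_l$ is a pinching of $Y$, and $(Y_l+\eta\1)^{-\gamma}$ is block diagonal for the same partition. The third uses $t(t+\eta)^{-\gamma}\le(1-\gamma)t+\gamma$ for $t\ge0$. On the left-hand side we drop the nonnegative contribution of the kernel of $\mc E(G)$ and let $\eta\to0$. This gives $\tr[Y\mc E(G)^{-\gamma}]\le N$, which is Eq.~\eqref{eq:gram}.
\end{proof}

\subsection{The converse for arbitrary hash functions}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\Psi:=\sum_x\ket{\psi_x}\bra x$, so that $G=\Psi^\dg\Psi$ and $\rho_E=\Psi\Psi^\dg/N$. Given $f:\mc X\to\mc Z$, let $P_z:=\sum_{x\in f^{-1}(z)}\proj x$, and let $\mc E_f$ be the pinching of the partition into the sets $f^{-1}(z)$. Then $\rho_z^f=\Psi P_z\Psi^\dg/N$. Every matrix $C$ satisfies $(CC^\dg)^{1-t}=C(C^\dg C)^{-t}C^\dg$ for $t\in(0,1)$. Taking $C=\Psi P_z$ and summing over $z$, we get the first of the identities
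\begin{equation}\label{eq:ids}
\sum_z(\rho_z^f)^{1-t}=N^{t-1}\,\Psi\,\mc E_f(G)^{-t}\,\Psi^\dg,
\qquad
\Psi^\dg\rho_E^t\Psi=N^{-t}G^{1+t}.
\end{equation}
The second follows from the singular value decomposition of $\Psi$.

(i) Let $\alpha\in(0,1)$ and $t=1-\alpha$. By Eq.~\eqref{eq:ids} and Proposition~\ref{prop:gram},
\begin{equation}
\sum_zQ_\alpha(\rho^f_z\|\rho_E)=\frac1N\tr\big[G^{1+t}\mc E_f(G)^{-t}\big]\le\frac1N\tr G^{1+t}=2^{(1-\alpha)H^\dn_\alpha(X|E)_\rho}.
\end{equation}
The last equality is the first one applied to the identity function, for which $\mc E_f(G)=\1$. The source $\rho^{\ox n}$ is also a tensor product of hierarchical sources. So Proposition~\ref{prop:facts}(iii) gives, for every $f_n:\mc X^n\to\mc Z_n$,
\begin{equation}
\PP^\dn(\rho^{\ox n},f_n)\le|\mc Z_n|^{\alpha-1}\,2^{n(1-\alpha)H^\dn_\alpha(X|E)_\rho}.
\end{equation}
Hence $\Esc^\dn\ge U^\dn$. The reverse inequality is in Proposition~\ref{prop:known}.

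(ii) Let $\alpha\in[\frac23,1)$, $t=\frac{1-\alpha}\alpha$ and $\beta=\frac1{1-t}$, so that $t\beta=\beta-1\in(0,1]$. Proposition~\ref{prop:facts}(iv) and Proposition~\ref{prop:gram} give
\begin{equation}
\big\|\Psi\mc E_f(G)^{-t}\Psi^\dg\big\|_\beta^\beta
=\tr\big(\mc E_f(G)^{-\frac t2}G\,\mc E_f(G)^{-\frac t2}\big)^\beta
\le\tr\big[G^\beta\mc E_f(G)^{1-\beta}\big]\le\tr G^\beta .
\end{equation}
By Eq.~\eqref{eq:ids} and H\"older's inequality, every state $\omega$ therefore satisfies
\begin{equation}\label{eq:holder}
\sum_z\tr\big[(\rho^f_z)^{1-t}\omega^t\big]\le N^{t-1}\|G\|_\beta=N^t\|\rho_E\|_\beta .
\end{equation}
Now take $\sigma=\rho_E^\beta/\tr\rho_E^\beta$. Since $G^\beta$ has constant diagonal, $\bra{\psi_x}\rho_E^{\beta-1}\ket{\psi_x}=\tr\rho_E^\beta$ for all $x$, and so $\bra{\psi_x}\sigma^t\ket{\psi_x}=\|\rho_E\|_\beta$. Consequently
\begin{equation}
Q^*_\alpha(\rho_{XE}\|\1_X\ox\sigma)=N^{1-\alpha}\|\rho_E\|_\beta^\alpha ,
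\end{equation}
which shows that $N^t\|\rho_E\|_\beta\le2^{tH^{*\up}_\alpha(X|E)_\rho}$. Applying Eq.~\eqref{eq:holder} to $\rho^{\ox n}$ and using Proposition~\ref{prop:facts}(iii), we obtain
\begin{equation}
\PP^\up(\rho^{\ox n},f_n)\le|\mc Z_n|^{-t}\,2^{ntH^{*\up}_\alpha(X|E)_\rho}.
\end{equation}
This proves the lower bound. The case of equality follows from Proposition~\ref{prop:known}.
\end{proof}

\section{Proof of the Separation between Equivalent Sources}\label{sec:sep}
We now prove Theorem~\ref{thm:sep}. One family of sources and one hash function serve for both criteria.

\subsection{The two sources}\label{sec:two}
Let $d\ge2$ and $\epsilon\in[\frac1d,1)$. For $j\in\mathbb Z_d$ define unit vectors in $\mathbb C^d$ by
\begin{equation}
\ket{\chi_j}:=\frac1{\sqrt{d-1}}\sum_{y=1}^{d-1}e^{2\pi\mathrm ijy/d}\ket y,\qquad
\ket{\phi_j}:=\sqrt\epsilon\,\ket0+\sqrt{1-\epsilon}\,\ket{\chi_j}.
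\end{equation}
Let $V:=\1-2\proj0$. On the alphabet $\mc X=\{0,1\}\times\mathbb Z_d$ we consider the sources
\begin{equation}\label{eq:sources}
\rho_{b,j}:=\frac1{2d}\proj{\phi_j},\qquad\rho'_{b,j}:=\frac1{2d}V^b\proj{\phi_j}V^b .
\end{equation}

Both are covariant under $\mathbb Z_d$, whose generator acts on $\mc X$ by $j\mapsto j+1$ and on $E$ by $\sum_ye^{2\pi\mathrm iy/d}\proj y$. The invariant operators on $E$ are the diagonal ones, and they commute with $V$. By Lemma~\ref{lem:equiv}(ii) in the Appendix, $\rho$ and $\rho'$ are equivalent. Their common marginal is
\begin{equation}
\rho_E=\epsilon\proj0+\frac{1-\epsilon}{d-1}\big(\1-\proj0\big).
\end{equation}

For $j\ne j'$ we have $\langle\phi_j|\phi_{j'}\rangle=w:=\frac{\epsilon d-1}{d-1}\in[0,1)$. The Gram matrix of $\rho$ is thus $w$ times the all-ones matrix plus $1-w$ times the matrix of the partition by the value of $j$. So $\rho$ is hierarchical.

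For $\rho'$, deleting the bit $b$ removes the coherence between $\ket0$ and its orthogonal complement:
\begin{equation}\label{eq:delete}
\nu_j:=\rho'_{0,j}+\rho'_{1,j}=\frac1d\big(\epsilon\proj0+(1-\epsilon)\proj{\chi_j}\big).
\end{equation}
We apply to $(\rho')^{\ox n}$ the hash function $f_n(b^n,j^n):=j^n$. Its rate is $r=\log d$, and the operator attached to the output $j^n$ is $\nu_{j^n}:=\nu_{j_1}\ox\dots\ox\nu_{j_n}$.

\subsection{Fixed marginal}
\begin{proof}[Proof of Theorem~\ref{thm:sep} for $\dm={\dn}$]
Take $\epsilon=d^{-1/2}$. Theorem~\ref{thm:exact}(i) gives $\Esc^\dn(\rho,r)=U^\dn(\rho,r)$. Since $(1-\epsilon)^2\le1-\epsilon^2=\frac{d-1}d$, we have
\begin{equation}
\bra{\phi_j}\rho_E\ket{\phi_j}=\epsilon^2+\frac{(1-\epsilon)^2}{d-1}\le\frac2d .
\end{equation}
As $\alpha\to0$, $H^\dn_\alpha(X|E)_\rho$ tends to $\log\sum_{b,j}\bra{\phi_j}\rho_E\ket{\phi_j}\le2$. Hence $U^\dn(\rho,r)\ge\log d-2$.

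For every $j^n$, the vector $\ket0^{\ox n}$ is a common eigenvector of $\nu_{j^n}$ and $\rho_E^{\ox n}/d^n$, and both eigenvalues equal $(\epsilon/d)^n$. Summing Proposition~\ref{prop:facts}(i) over the $d^n$ outputs gives $\PP^\dn((\rho')^{\ox n},f_n)\ge\epsilon^n$. Therefore $\Esc^\dn(\rho',r)\le\frac12\log d\le\frac12U^\dn(\rho,r)+1$.
\end{proof}

\subsection{Optimized marginal}
\begin{proof}[Proof of Theorem~\ref{thm:sep} for $\dm={\up}$]
Take $\epsilon=\frac1d$. The $\ket{\phi_j}$ are then orthonormal, so $\rho$ is the classical source $\kappa_{2,d}$ and $U^\up(\rho,r)=r-1$.

Apply any hash function to $\rho^{\ox n}$, and let $\Pi_z$ be the support projection of the operator attached to the output $z$. Each basis vector $\ket{\phi_{j_1}}\ox\dots\ox\ket{\phi_{j_n}}$ belongs to exactly $2^n$ inputs, so $\sum_z\Pi_z\le2^n\1$. Choosing $T=\Pi_z$ in the definition of $O$ bounds $\PP^\up$ by $2^n/|\mc Z_n|$. With Proposition~\ref{prop:known}, this gives
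\begin{equation}\label{eq:classical}
\Esc^\up(\rho,r)=U^\up(\rho,r)=r-1 .
\end{equation}
The argument is valid for every $d\ge2$ and every $r\ge1$.

For $\rho'$, put $k=\lfloor n/2\rfloor$ and $\omega=\proj0^{\ox k}\ox(\1/d)^{\ox(n-k)}$. The vector $\ket0^{\ox k}\ox\ket{\chi_{j_{k+1}}}\ox\dots\ox\ket{\chi_{j_n}}$ is a common eigenvector of $\nu_{j^n}$ and $\omega/d^n$. The eigenvalues are $d^{-n}d^{-k}(1-\frac1d)^{n-k}$ and $d^{-n}d^{-(n-k)}$. Summing over $j^n$ gives
\begin{equation}
\PP^\up\big((\rho')^{\ox n},f_n\big)\ge\min\Big\{d^{-k}\big(1-\tfrac1d\big)^{n-k},\,d^{-(n-k)}\Big\}\ge(2d)^{-(n-k)} .
\end{equation}
Hence $\Esc^\up(\rho',r)\le\frac12\log(2d)=\frac12U^\up(\rho,r)+1$.
\end{proof}

\begin{remark}
A strict separation for $\Esc^\up$ occurs already for a qubit. Let $\rho$ be as above with $d=2$ and $\epsilon=\frac12$. Let $\rho''$ consist of the four equiprobable BB84 states $(\ket0+\mathrm i^b(-1)^j\ket1)/\sqrt2$. The two sources are equivalent by Lemma~\ref{lem:equiv}(ii).

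On each copy of $\rho''$, merge the two symbols with $j=1$, keep the other two apart, and use an output alphabet of size $16$. All nonzero eigenvalues of the three resulting operators exceed $\frac1{16}$. The sum of their support projections has a unit eigenvector $\ket\xi$ with eigenvalue $2+1/\sqrt2$. If $A\ge t\Pi$ for a projection $\Pi$, then Proposition~\ref{prop:facts}(i) and (ii) give $O(A,t\proj\zeta)\ge\frac t2\bra\zeta\Pi\ket\zeta$ for every unit vector $\ket\zeta$. Taking $\ket\zeta=\ket\xi^{\ox n}$ and $t=16^{-n}$, and comparing with Eq.~\eqref{eq:classical}, we get
\[
\Esc^\up(\rho'',4)\le4-\log(2+1/\sqrt2)<3=\Esc^\up(\rho,4).
\]
\end{remark}

\section{Proof of the Optimality of the Sandwiched Converses}
In this section we prove Theorem~\ref{thm:conv}. The lower bound in Eq.~\eqref{eq:conv} holds for every $\tau$ with the stated equivalence, by Proposition~\ref{prop:known} and Eq.~\eqref{eq:ext}. It remains to construct a source that satisfies the upper bound.

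\subsection{Pinching by deletion}
Write $\rho_{x^m}=\rho_{x_1}\ox\dots\ox\rho_{x_m}$. Let $\sigma\in\mc S(E^m)$ have $v_0$ distinct eigenvalues. We define a source $\tau^\sigma$ on the alphabet $\mc X^m\times\{0,\dots,v_0-1\}$ by
\begin{equation}
\tau^\sigma_{x^m,k}:=\frac1{v_0}S_\sigma^k\,\rho_{x^m}\,S_\sigma^{-k}.
\end{equation}
By Eq.~\eqref{eq:pinch}, deleting $k$ leaves the operators $\hat\rho_{x^m}:=\mc E_\sigma(\rho_{x^m})$, which commute with $\sigma$. Put
\begin{equation}
\varphi_\sigma(\alpha):=\log\sum_{x^m}\tr\big[\hat\rho_{x^m}^{\,\alpha}\,\sigma^{1-\alpha}\big],\qquad\alpha\in[0,1].
\end{equation}
In both applications below, the support of $\sigma$ contains that of $\rho_E^{\ox m}$. Then $\varphi_\sigma$ is the logarithm of a finite sum of exponentials in $\alpha$, so it is smooth and convex. From $\rho_{x^m}\le v_0\hat\rho_{x^m}$ and Proposition~\ref{prop:facts}(v), we get for $\alpha\in(0,1)$
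\begin{equation}\label{eq:phi}
\varphi_\sigma(\alpha)\ge\log Q^*_\alpha\big(\rho_{XE}^{\ox m}\big\|\1_{X^m}\ox\sigma\big)-\alpha\log v_0 .
\end{equation}

\subsection{Fixed marginal}
\begin{proof}[Proof of Theorem~\ref{thm:conv} for $\dm={\dn}$]
Take $\sigma=\rho_E^{\ox m}$, $\tau=\tau^\sigma$, $d=1$ and $v=v_0\le(m+1)^{|E|}$. The unitary $S_\sigma$ commutes with $\sigma$, and the marginal of $\tau$ is $\mc E_\sigma(\sigma)=\sigma$. By Lemma~\ref{lem:equiv}(i), $\tau$ is weakly equivalent to $\rho^{\ox m}\ox\kappa_{v,1}$.

Given $n$ copies of $\tau$, delete $k$ from each of them. Then apply the hash function of Lemma~\ref{lem:hash} for the family $\{\hat\rho_{x^m}\}$, with $c=1$ and $R=mr+\log v$. Together with Eq.~\eqref{eq:phi}, this gives
\begin{align}
\Esc^\dn(\tau,R)&\le\sup_{0<\alpha<1}\big\{(1-\alpha)R-\varphi_\sigma(\alpha)\big\}\nonumber\\
&\le\sup_{0<\alpha<1}\big\{(1-\alpha)\big(mr+\log v-mH^{*\dn}_\alpha(X|E)_\rho\big)+\alpha\log v\big\}\nonumber\\
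&=mL^\dn(\rho,r)+\log v .
\end{align}
Since $\log v\le|E|\log(m+1)$, Eq.~\eqref{eq:conv} follows.
\end{proof}

\subsection{Optimized marginal}
Here we pinch with the universal symmetric state. We also attach the source $\rho'$ of Section~\ref{sec:two}, whose role is to remove the orders below $\frac12$.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:conv} for $\dm={\up}$]
Let $\sigma=\sigma^u$ be the state of Lemma~\ref{lem:univ}. Let $\rho'$ be the source in Eq.~\eqref{eq:sources} with $\epsilon=\frac1d$, where $d\ge2$ will be chosen below. Put
\begin{equation}
\tau:=\tau^\sigma\ox\rho',\qquad v:=2v_0,\qquad R:=mr+\log v .
\end{equation}

We first check the equivalence. The unitary $S_\sigma$ is a function of $\sigma^u$. It therefore commutes with the permutations of $E^m$, and also with every permutation-invariant operator, since these operators are spanned by permutation-invariant states. So $\rho^{\ox m}\ox\kappa_{v_0,1}$ and $\tau^\sigma$ satisfy the hypothesis of Lemma~\ref{lem:equiv}(ii), with the symmetric group permuting the $m$ copies and fixing $k$. By Section~\ref{sec:two}, so do $\kappa_{2,d}$ and $\rho'$, with the group $\mathbb Z_d$. The hypothesis passes to tensor products, so $\tau$ is equivalent to $\rho^{\ox m}\ox\kappa_{v,d}$.

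Given $n$ copies of $\tau$, delete $k$ and $b$ from each of them. This leaves $n$ copies of the source with operators $\hat\rho_{x^m}\ox\nu_j$. As the adversary's ideal state we take $(\sigma\ox\proj0)^{\ox n}$. By Eq.~\eqref{eq:delete}, $\ket0$ is an eigenvector of every $\nu_j$, with eigenvalue $d^{-2}$. By Proposition~\ref{prop:facts}(i), we can only decrease the overlap by restricting the last factor of every copy to $\ket0$. What remains is the ideal state $\sigma^{\ox n}$ and the $n$-fold products of the operators
\begin{equation}
A_{x^m,j}:=d^{-2}\hat\rho_{x^m},\qquad x^m\in\mc X^m,\quad j\in\mathbb Z_d .
\end{equation}
These operators commute with $\sigma$, and their sum is $d^{-1}\rho_E^{\ox m}\le g_m\sigma$. Lemma~\ref{lem:hash} with $c=g_m$ now gives
\begin{equation}\label{eq:withd}
\Esc^\up(\tau,R)\le\log g_m+\max_{0\le\alpha\le1}\big\{h(\alpha)+(2\alpha-1)\log d\big\},
\qquad h(\alpha):=(1-\alpha)R-\varphi_\sigma(\alpha).
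\end{equation}

The function $h$ is smooth and concave, and it does not depend on $d$. Put $\ell:=\max\{0,-\frac12h'(\frac12)\}$. If $h'(\frac12)\ge0$, then $\ell=0$ and $h$ attains its maximum on $[\frac12,1]$. Otherwise $\alpha=\frac12$ is a stationary point of the concave function $h(\alpha)+(2\alpha-1)\ell$, whose maximum is therefore $h(\frac12)$. In both cases
\begin{equation}
\max_{0\le\alpha\le1}\big\{h(\alpha)+(2\alpha-1)\ell\big\}\le\max_{\frac12\le\alpha\le1}h(\alpha).
\end{equation}
We choose $d:=\max\{2,\lceil2^\ell\rceil\}$, so that $0\le\log d-\ell\le1$. Then Eq.~\eqref{eq:withd} yields
\begin{equation}\label{eq:nod}
\Esc^\up(\tau,R)\le\log g_m+1+\sup_{\frac12\le\alpha<1}h(\alpha).
\end{equation}

Finally, let $\alpha\in[\frac12,1)$, and let $\sigma_\alpha$ attain the maximum in $H^{*\up}_\alpha(X|E)_\rho$. Since $\sigma\ge\sigma_\alpha^{\ox m}/g_m$, Proposition~\ref{prop:facts}(vi) and Eq.~\eqref{eq:phi} give
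\begin{equation}
\varphi_\sigma(\alpha)\ge(1-\alpha)\big(mH^{*\up}_\alpha(X|E)_\rho-\log g_m\big)-\alpha\log v_0 .
\end{equation}
Hence $h(\alpha)\le mL^\up(\rho,r)+\log v+\log g_m$. Inserting this into Eq.~\eqref{eq:nod}, we obtain
\begin{equation}
\Esc^\up(\tau,R)\le mL^\up(\rho,r)+2+\big(|E|+2|E|^2\big)\log(m+1),
\end{equation}
which implies Eq.~\eqref{eq:conv}.
\end{proof}

\section{Conclusion and Discussion}
Under the fidelity, the strong converse exponent of privacy amplification is a function of the conditional entropies of the source. We have shown that under the trace distance, with optimized hash functions, it is not. The entropies confine it to the interval $[L^\dm,U^\dm]$, and equivalent sources can have exponents whose ratio is arbitrarily close to two.

An exact formula for general sources must therefore use more information, such as the position of the adversary's states relative to one another. Theorem~\ref{thm:exact} does this for one class of Gram matrices. It would be interesting to characterize all sources for which two-universal hashing is optimal, and to decide whether part (ii) of that theorem holds at all rates.

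Corollary~\ref{cor:best} identifies the best extensive entropic lower bound. We have no corresponding statement for upper bounds: $U^\dm$ is attained in our examples, but a smaller entropic upper bound may exist for other sources. We have also not treated the two other tasks of~\cite{LiYao}, smoothing and decoupling, under the trace distance.

\appendix
\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:equiv}
Let $\rho$ and $\rho'$ be sources with $\rho'_x=V_x\rho_xV_x^\dg$ for unitaries $V_x$ on $E$.
\begin{enumerate}
\item[(i)] If $\rho'_E=\rho_E$ and every $V_x$ commutes with $\rho_E$, then the sources are weakly equivalent.
\item[(ii)] Suppose that a finite group acts on $\mc X$ by permutations and on $E$ by a unitary representation $W$, with $\rho_{gx}=W_g\rho_xW_g^\dg$ and $\rho'_{gx}=W_g\rho'_xW_g^\dg$. Suppose also that every $V_x$ commutes with every invariant operator on $E$. Then the sources are equivalent. This hypothesis is preserved under tensor products of pairs of sources.
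\end{enumerate}
\end{lemma}

\begin{proof}
The unitary $\hat V:=\sum_x\proj x\ox V_x$ maps $\rho_{XE}$ to $\rho'_{XE}$. It fixes $\1_X\ox\sigma$ whenever $\sigma$ commutes with all the $V_x$. This proves (i).

In (ii), both marginals are invariant. Every invariant operator $B$ satisfies
\[
\tr\rho'_EB=\sum_x\tr\rho_xV_x^\dg BV_x=\tr\rho_EB .
\]
Taking $B=\rho_E-\rho'_E$ shows that the marginals coincide, so (i) applies.

Next, average over the joint action of the group on $XE$. This channel fixes $\rho_{XE}$ and $\rho'_{XE}$, and it maps $\1_X\ox\sigma$ to $\1_X\ox\bar\sigma$ with $\bar\sigma$ invariant. By data processing, both infima in Eq.~\eqref{eq:equiv} with $n=1$ may be restricted to invariant states. For such a state the two divergences are equal, by conjugation with $\hat V$.

For a tensor product we use the product group. Its invariant operators are spanned by tensor products of invariant operators, so the hypothesis is preserved. In particular, Eq.~\eqref{eq:equiv} holds for every $n$.
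\end{proof}

\begin{lemma}\label{lem:hash}
Let $\sigma$ be a state. Let $\{A_x\}_{x\in\mc X}$ be positive semidefinite operators, not all zero, that commute with $\sigma$ and satisfy $\sum_xA_x\le c\sigma$ for some $c\ge1$. Let $R\ge0$ and $M_n=\lceil2^{nR}\rceil$. There are functions $f_n:\mc X^n\to\{1,\dots,M_n\}$ such that
\begin{multline}
\limsup_{n\to\infty}\frac{-1}n\log\sum_zO\Big(\sum_{x^n\in f_n^{-1}(z)}A_{x_1}\ox\dots\ox A_{x_n},\ \frac{\sigma^{\ox n}}{M_n}\Big)\\
\le\log c+\max_{0\le\alpha\le1}\Big\{(1-\alpha)R-\log\sum_x\tr A_x^\alpha\sigma^{1-\alpha}\Big\}.
\end{multline}
\end{lemma}

\begin{proof}
We first show that a uniformly random function $f:\mc X\to\{1,\dots,M\}$ satisfies
\begin{equation}\label{eq:oneshot}
\mathbb E\sum_zO\Big(A^f_z,\frac\sigma M\Big)\ge\frac1{2c}\sum_xO\Big(A_x,\frac\sigma M\Big).
\end{equation}
Both sides are sums over the eigenspaces of $\sigma$, and all $A_x$ vanish on its kernel. So we may work on one eigenspace, where $\sigma/M=t\1$ with $t>0$. There $O(A,t\1)=t\tr\min\{A/t,1\}$.

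Put $C_x:=\frac1c\min\{A_x/t,1\}$ and $C:=\sum_xC_x$. Then $C_x\le\1$, $C_x\le A_x/t$ and $C\le M\1$. Two distinct symbols collide with probability $1/M$, so
\begin{equation}
\mathbb E\sum_z\tr(C^f_z)^2\le\sum_x\tr C_x^2+\frac1M\tr C^2\le2\tr C .
\end{equation}
By the monotonicity of $O$ and the inequality $\min\{a,1\}\ge a-a^2/4$,
\begin{equation}
\mathbb E\sum_zO(A^f_z,t\1)\ge t\,\mathbb E\sum_z\tr\Big[C^f_z-\frac14(C_z^f)^2\Big]\ge\frac t2\tr C=\frac1{2c}\sum_xO(A_x,t\1).
\end{equation}
This proves Eq.~\eqref{eq:oneshot}.

We apply Eq.~\eqref{eq:oneshot} to the $n$-fold products, with $c^n$ in place of $c$, and choose $f_n$ at least as good as the average. For each $x$, diagonalize $A_x$ and $\sigma$ jointly. List the resulting pairs of eigenvalues $(a_i,b_i)$ with $a_i>0$, over all $x$ and with multiplicity. Note that $b_i>0$ as well. The sum on the right of Eq.~\eqref{eq:oneshot} becomes
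\[
\sum_{i_1,\dots,i_n}\min\big\{a_{i_1}\cdots a_{i_n},\ b_{i_1}\cdots b_{i_n}/M_n\big\}.
\]
Write $D(q\|a)=\sum_iq_i\log(q_i/a_i)$. By the method of types, this sum has the exponent
\begin{align}
\min_q\max\big\{D(q\|a),\,D(q\|b)+R\big\}
&=\max_{0\le\alpha\le1}\min_q\big\{\alpha D(q\|a)+(1-\alpha)(D(q\|b)+R)\big\}\nonumber\\
&=\max_{0\le\alpha\le1}\Big\{(1-\alpha)R-\log\sum_ia_i^\alpha b_i^{1-\alpha}\Big\},
\end{align}
where $q$ runs over probability distributions. The first equality is the minimax theorem. In the second, the minimum is attained at $q_i\propto a_i^\alpha b_i^{1-\alpha}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
We begin with the upper bounds. The theorem of Li and Yao on privacy amplification~\cite{LiYao} states that $U^\up$ is the exponent obtained when one minus the trace distance is replaced by $F^2$ in the definition of $\Esc^\up$. Proposition~\ref{prop:facts}(ii) then gives $\Esc^\up\le U^\up$. By~\cite[Eq.~(10)]{RegulaCheng} and~\cite[Theorem 19]{CGLQ}, if $f_n$ is drawn from a two-universal family and $\frac1n\log|\mc Z_n|\to r$, then $\frac{-1}n\log\mathbb E\,\PP^\dn(\rho^{\ox n},f_n)\to U^\dn(\rho,r)$. Some member of the family is at least as good as the average, so $\Esc^\dn\le U^\dn$.

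For the lower bounds we follow~\cite{RegulaTomamichel}. By Proposition~\ref{prop:facts}(iii)--(v), every function $f$, state $\omega$ and order $\alpha\in(0,1)$ satisfy
\begin{equation}
\sum_zO\Big(\rho_z^f,\frac\omega{|\mc Z|}\Big)\le|\mc Z|^{\alpha-1}\sum_zQ^*_\alpha(\rho^f_z\|\omega)\le|\mc Z|^{\alpha-1}Q^*_\alpha(\rho_{XE}\|\1_X\ox\omega).
\end{equation}
Applying this to $\rho^{\ox n}$ and using additivity gives $\Esc^\dm\ge L^\dm$.

It remains to compare $L^\dm$ with $U^\dm$. Both are nonnegative, as one sees by letting $\alpha\to1$. The inequality $L^\up\ge\frac12U^\up$ follows from $\frac1\alpha\le2$. For $\alpha\in(\frac12,1)$ and $t=\frac{1-\alpha}\alpha$, H\"older's inequality gives, for a state $A$ and any $B\ge0$,
\begin{equation}
Q^*_\alpha(A\|B)=\big\|A^{\frac12}B^{\frac t2}\big\|_{2\alpha}^{2\alpha}
\le\Big(\big\|A^{\frac t2}\big\|_{\frac2t}\,\big\|A^{\frac{1-t}2}B^{\frac t2}\big\|_2\Big)^{2\alpha}=Q_{1-t}(A\|B)^\alpha .
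\end{equation}
Hence $(1-\alpha)\{r-H^{*\dn}_\alpha(X|E)_\rho\}\ge\alpha t\{r-H^\dn_{1-t}(X|E)_\rho\}$. Since $\alpha>\frac12$ and $t$ ranges over $(0,1)$, we obtain $L^\dn\ge\frac12U^\dn$.
\end{proof}

\end{document}
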